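# A near-optimal trade-off between filter degree and matrix elements in black-box ground state computation

Claude

*Autonomous unpublished manuscript*

**Abstract.** The quantum random power method of Ko, Park and Choi computes a ground state, as a classical vector, from computational-basis elements of a degree-$\ell$ polynomial of the Hamiltonian. We ask how many such elements any method needs. The Hamiltonian is an $N\times N$ black box with one eigenvalue at most $-1-\Delta$ and all others in $[-1,1]$. The elements are exact, and they vanish outside a known pattern with at most $s$ entries per row. The answer is governed by the Chebyshev gain $G=T_\ell(1+\Delta)$. At fixed gap and precision, it is $\Theta(N+Ns/G^2)$ with bounded error, and $\Theta(N+Ns/G)$ if success must have probability one within a fixed budget. For varying gap, our bounds differ by a factor $O(\Delta^{-2})$. For dense matrices with gap $N^{-o(1)}$, a near-linear number of elements therefore requires degree about $\ln N/(2\operatorname{arccosh}(1+\Delta))$, and probability one doubles this degree. At small fixed infidelity, neither an initial vector of fidelity $1/2$ nor queries in superposition lower the first threshold.

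## I. Introduction

Polynomial filtering is a standard route to ground states on a quantum computer [3]. Ko, Park and Choi [1] proposed a hybrid use of it. The quantum device estimates elements $\langle i|p(H)|j\rangle$ by Hadamard tests, and a classical randomized iteration turns them into a vector.

With a Chebyshev filter of degree $O(\Delta^{-1/2})$, they state that $O(Ns^2\epsilon^{-2}\log(1/\gamma))$ iterations reach fidelity $1-\epsilon$ with probability one. Here $s$ is the sparsity of $p(H)$, $\gamma$ is the initial overlap, and each iteration reads $O(1)$ elements. Without sparsity, their bound is cubic in $N$.

Such a scheme spends two resources. The degree sets the circuit depth, and the number of elements sets the number of distinct circuits. At degree one, we can read all of $H$ and diagonalize it. At very high degree, the filter is nearly a multiple of the ground-state projector, and one well-chosen column suffices. In this paper, we determine the trade-off between these extremes for all adaptive methods, at fixed precision and up to factors polynomial in $1/\Delta$.

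### Contribution

- We prove upper and lower bounds for every degree and sparsity (Theorem 2). At fixed gap and precision they match up to constants, and the upper bounds need no initial overlap. At the degree used in [1], with $\Delta\ge1/\mathrm{polylog}\,N$ and fixed precision, the optimal count is $\widetilde\Theta(Ns)$.

- We find the price of the probability-one guarantee sought in [1]. A filter of gain $G$ saves a factor $G^2$ under bounded error, but only a factor $G$ when success within a fixed budget must be certain.

- For dense matrices and $\epsilon\le10^{-5}$, we prove a lower bound that also captures the factor $1/\epsilon$ (Theorem 4). It loses $\mathrm{poly}(\ell/\Delta)$ and an arbitrarily small power of $G$. It allows an initial vector of fidelity $1/2$, and it extends to queries in superposition.

### Comparison to existing algorithms

The closest earlier work is by Chen, Gilyén and de Wolf [2]. They query the elements of $H$ itself, which is the case $\ell=1$.

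| Guarantee | Earlier bound | This paper |
|---|---|---|
| Probability one | $O(Ns^2\log(1/\gamma))$, as stated in [1] | $\Theta(N+Ns/G)$ |
| Bounded error | $\Theta(N^2)$ for $s=N$, $\ell=1$ [2] | $\Theta(N+Ns/G^2)$ |
| Queries in superposition, $s=N$ | $N^{3/2+o(1)}$ for $\ell=1$ [2] | $N^{3/2+o(1)}/G$ |

*Table I. Numbers of queries at fixed $\Delta$ and small fixed $\epsilon$. The last entry assumes a known ground energy and $G=N^{\alpha+o(1)}$ with $0<\alpha<1/2$.*

Simchowitz, El Alaoui and Recht [4] prove that $\Omega(\log N/\sqrt\Delta)$ matrix–vector products are needed to find an extreme eigenvector. One element of $H^\ell$ costs $\ell$ such products, so their bound gives almost no information here.

Sampling algorithms for eigenvectors of bounded-entry matrices appear in [5, 6]. Our assumptions are spectral, and the ground state may be localized. The truncated power method [7] instead exploits a small $\ell_1$-norm of the ground state. Methods that apply the oracle to general input states and perform tomography [2, 8] lie outside our model.

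We use several established ideas. The sparse estimator follows fast randomized iteration [9]. Moment matching is a known source of lower bounds for spectrum estimation [10], and our polynomial has the Bernstein–Szegő form [11]. The link between spectral gap and ball growth through Chebyshev polynomials is familiar from Ramanujan graphs [12]. Theorem 4 uses the adversary methods of Ambainis [13] and Aaronson [14].

### Organization

Section II defines the problem. Section III gives the algorithms and the guarantees, and Section IV derives the degree thresholds. The remaining proofs are in the appendices.

## II. Preliminaries

We write $(v,w)=v^\dagger w$, and $v_S$ for the restriction of $v$ to an index set $S$. Fidelity means squared overlap. The letters $c,C$ denote positive absolute constants, and $C_\eta$ may depend on $\eta$.

**Problem 1.** Fix $N\ge2$, $\ell\ge1$, $\Delta\in(0,1]$ and $\epsilon\in(0,1/2)$. Fix also a symmetric pattern $E\subseteq[N]^2$ that contains the diagonal and has at most $s\le N$ entries per row. An unknown Hermitian matrix $H$ has eigenvalues
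$$\lambda_1\le-1-\Delta,\qquad \lambda_2,\dots,\lambda_N\in[-1,1],$$
and $H,\dots,H^\ell$ vanish outside $E$. A query $(i,j)$ returns $\langle i|H^t|j\rangle$ exactly for all $1\le t\le\ell$. Output a unit vector with fidelity at least $1-\epsilon$ to the ground state $\psi$.

This normalization is the affine rescaling that precedes Chebyshev filtering. One query reveals an element of every polynomial of degree at most $\ell$. Our lower bounds therefore cover adaptive choices of filter, as well as elements observed through shot noise.

Let $Q_{2/3}$ be the least worst-case query budget with which, for every such $E$, a randomized algorithm succeeds on every valid $H$ with probability at least $2/3$. Let $Q_1$ be the same quantity for probability one.

### The Chebyshev filter

Put
$$\kappa=\operatorname{arccosh}(1+\Delta),\qquad G=T_\ell(1+\Delta)=\cosh(\ell\kappa),\qquad B=\min\{\ell^2,1/\Delta\}.$$
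Our algorithms read only the matrix
$$A=T_\ell(-H)=vv^\dagger+Z,\qquad v\propto\psi,\quad \|v\|^2\ge G,\quad Zv=0,\quad\|Z\|\le1 .$$
Since $Aw=(v,w)v+Zw$ is an orthogonal decomposition,
$$\tan^2\angle(Aw,\psi)\le\delta(w):=\frac{\|w\|^2}{G\,|(v,w)|^2}.\tag{1}$$
The task is thus to find a sparse $w$ with $\delta(w)\le\epsilon$.

If $w$ is a unit top eigenvector of the principal submatrix $A_S$, extended by zeros, then
$$|(v,w)|^2\ge(w,Aw)-1\ge\|v_S\|^2-2.\tag{2}$$

## III. Algorithm description

### Sparse estimator

Given a unit vector $w$ and a parameter $K$, keep each coordinate $j$ independently with probability $\pi_j=\min\{1,K|w_j|^2\}$. Set $\widehat w_j=w_j/\pi_j$ if $j$ is kept, and $\widehat w_j=0$ otherwise. Computing $A\widehat w$ takes at most $Ks$ queries in expectation.

**Proposition 1.** Suppose that $w$ is supported on $S$, that $|(v,w)|^2\ge\|v_S\|^2/2>0$, and that $K\ge800$. With probability at least $0.98$,
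$$\delta(\widehat w)\le\frac{800\,(1+|S|/K)}{G\,\|v_S\|^2}.$$

The proof is in Appendix A.

### Algorithm

**Algorithm 1 (bounded error).** If $\epsilon G^2<10^6$, read all of $A$ and diagonalize it. Otherwise set $K=10^6(1+N/(\epsilon G^2))$ and proceed as follows.

1. Read the diagonal. If some $A_{ii}\ge2$, set $y=Ae_i$ and go to step 3.
2. Put each index in $S$ independently with probability $p=1200/G$. Read $A_S$, take its unit top eigenvector $w$, and set $y=A\widehat w$.
3. Set $w=y/\|y\|$ and output $A\widehat w$, normalized.

**Algorithm 2 (probability one).** Set $m=\lfloor\min\{G/8,\ \epsilon G^2/4,\ N\}\rfloor$. If $m=0$, read all of $A$ and diagonalize it. Otherwise proceed as follows.

1. Color the indices in order with $m$ colors. Give each index the color least used among its earlier neighbors in $E$.
2. Split the color classes into at most $2m$ parts of size at most $\lceil N/m\rceil$. Read the principal submatrix of each part.
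3. Take the part with the largest top eigenvalue, and its unit top eigenvector $w$. Output $Aw$, normalized.

## Rigorous guarantee

**Theorem 2.** For all parameters in Problem 1,
$$c\left(N+\frac{Ns}{B^2G^2}\right)\le Q_{2/3}\le C\left(N+\frac{Ns}{\epsilon G^2}\right),$$
$$c\left(N+\frac{Ns}{BG}\right)\le Q_1\le C\left(N+\frac{Ns}{G}+\frac{Ns}{\epsilon G^2}\right).$$
The lower bounds hold even if $\lambda_1=-1-\Delta$ is known.

The upper bounds are proved in Appendix A and the lower bounds in Appendix C. Algorithm 1 can check its own answer, so repeating it gives a method that is never wrong and has the same order of *expected* cost. The separation in Theorem 2 comes from the fixed budget.

### A block whose diagonal hides its ground state

Both lower bounds hide the ground state in a block of size about $G$. The next lemma makes this block invisible on the diagonal of every available filter.

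**Lemma 3.** Let $d=\ell+1$. There is a multiple $k$ of $d$, with $d^2\le k\le26BG$, and there are Hermitian matrices $D_d$, $D_k$, $D_*$ of sizes $d$, $k$, $k$ such that:

1. The spectra of $D_d$ and $D_k$ lie in $[-1,1]$.
2. $D_*$ has the simple eigenvalue $-1-\Delta$, with the uniform eigenvector. Its other eigenvalues lie in $[-1,1]$.
3. For each $t\le\ell$, all diagonal entries of $D_d^t$, $D_k^t$ and $D_*^t$ are equal to the same number.

The proof is in Appendix B. A random search finds a pair of indices inside the hidden block after about $Ns/k^2$ queries. A search that must be certain has to meet essentially every candidate block, and Turán's theorem raises its cost to $Ns/k$.

### Precision, initial overlap and queries in superposition

A good initial vector would reveal the hidden block. Our second construction has a delocalized ground state and remains hard when such a vector is given.

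A query in superposition is a unitary, controlled on $(i,j)$, that writes the answer into a register. Its inverse is also allowed. As in [2], we ignore rounding of real numbers in the upper bound.

**Theorem 4.** Let $s=N$, $\lambda_1=-1-\Delta$ and $\epsilon\le10^{-5}$.

(a) For every $\eta>0$ there is $C_\eta$ with the following property. Suppose that
$$\Gamma:=C_\eta\,\ell^8\Delta^{-2}\left(1+\epsilon G^{2+\eta}\right)\le N .$$
Then success probability $2/3$ requires at least $N^2/\Gamma$ classical queries, or at least $N^{3/2}/\sqrt\Gamma$ queries in superposition. This holds even if a classical vector of fidelity at least $1/2$ is given.

(b) If $10^6/\epsilon\le G^2\le N$, then $N^{3/2+o(1)}/(G\sqrt\epsilon)$ queries in superposition suffice for success probability $2/3$.

Part (a) needs a gapped matrix whose powers fill in very slowly. Ramanujan graphs provide one for a discrete set of gaps. To reach every gap, we discretize the wave equation on a hyperbolic surface.

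**Lemma 5.** Let $\eta\in(0,1]$, $\kappa'>0$ and $M_0\ge C_\eta\ell^2$. For some $M\in[cM_0,M_0]$ there is a real symmetric $M\times M$ matrix $W$ such that:

1. $Wu=\cosh(\kappa')u$ for a positive unit vector $u$ with $1/(5M)\le u_x^2\le5/M$. All other eigenvalues lie in $[-1,1]$.
2. In the graph of nonzero entries of $W$, every ball of radius $t\le\ell$ has at most $C\ell^2e^{(2+\eta)\kappa't}$ vertices.

Lemma 5 is proved in Appendix D, and Theorem 4 in Appendix E.

## IV. Required degree of the filter

**Corollary 6.** Let $s=N$ and $\Delta=N^{-o(1)}$, and fix $\epsilon\le10^{-5}$ and $\alpha>0$. If $\ell=(\alpha+o(1))\ln N/\kappa$, then
$$Q_{2/3}=N^{\max\{1,\,2-2\alpha\}+o(1)},\qquad Q_1=N^{\max\{1,\,2-\alpha\}+o(1)}.$$
For $\alpha<1/2$ and $\lambda_1=-1-\Delta$, the bounded-error complexity with queries in superposition is $N^{3/2-\alpha+o(1)}$. In this range, neither bounded-error exponent changes if a vector of fidelity at least $1/2$ is given.

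*Proof.* Here $G=N^{\alpha+o(1)}$, while $B$ and $\ell$ are $N^{o(1)}$. Apply Theorems 2 and 4, and let $\eta$ tend to zero. ∎

For small gaps, $\kappa\sim\sqrt{2\Delta}$. A near-linear count for dense matrices thus begins at degree about $\ln N/\sqrt{8\Delta}$, or twice that with probability one. The degree $O(\Delta^{-1/2})$ used in [1] gives $G=O(1)$, and falls short of these thresholds by a factor of order $\ln N$.

## V. Conclusion

At fixed precision and up to powers of the gap, the Chebyshev gain determines how many exact matrix elements a black-box ground state costs. It enters quadratically under bounded error and linearly under a probability-one guarantee.

Our upper bounds count elements, not measurement shots. Our lower bounds concern black-box access in the computational basis, so they do not restrict algorithms that exploit a short description of $H$. Two questions remain. Can the factor $B$ be removed? Is the factor $1/\epsilon$ also necessary for sparse patterns?

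## Appendices

### A. The proof of Proposition 1 and of the upper bounds in Theorem 2

**The estimator.** The coordinates of $\widehat w$ are independent and unbiased, and each has variance at most $1/K$. Hence
$$\mathbb E|(v,\widehat w-w)|^2\le\frac{\|v_S\|^2}{K}\le\frac{2|(v,w)|^2}{K},\qquad \mathbb E\|\widehat w\|^2\le1+\frac{|S|}{K}.$$
By Chebyshev's inequality, $|(v,\widehat w)|\ge|(v,w)|/2$ except with probability $8/K\le0.01$. By Markov's inequality, $\|\widehat w\|^2\le100(1+|S|/K)$ except with probability $0.01$. Substituting into (1) proves Proposition 1.

**Algorithm 1.** Reading all of $A$ costs $Ns$, which is within the bound when $\epsilon G^2<10^6$. Otherwise $G>1200$, so $p<1$.

If $A_{ii}\ge2$, then $|v_i|^2\ge1$ and $\delta(e_i)\le1$. If no such $i$ exists, then $|v_i|^2\le3$ for every $i$. In that case $\|v_S\|^2$ has mean $\mu=p\|v\|^2\ge1200$ and variance at most $3\mu$. With probability at least $0.98$,
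$$\mu/2\le\|v_S\|^2\le3\mu/2,\qquad |S|\le100pN.\tag{3}$$
By (2), Proposition 1 applies in step 2. It gives
$$\delta(\widehat w)\le\frac43\left(\frac1G+\frac{120000\,N}{KG^2}\right)\le1 .$$

In both cases, $y$ has fidelity at least $1/2$. Proposition 1 then applies in step 3 with $S=[N]$, and gives
$$\delta(\widehat w)\le800(1+N/K)/G^2\le\epsilon .$$
The total failure probability is at most $0.06$. The expected number of queries is at most
$$N+s+p^2Ns+2Ks=O\big(N+Ns/(\epsilon G^2)\big).$$
Stopping at ten times this bound adds at most $0.1$ to the failure probability.

The output is correct whenever $\widehat w\ne0$ and $\|A\widehat w\|^2\ge\|\widehat w\|^2/\epsilon$, because its component orthogonal to $\psi$ is $Z\widehat w$. This test is passed whenever $\delta(\widehat w)\le\epsilon$, which justifies the remark after Theorem 2.

**Algorithm 2.** If $m=0$, the cost $Ns$ is within the bound. Otherwise each index shares its color with at most $s/m$ earlier neighbors. Step 2 therefore uses at most $N+Ns/m$ queries, and step 3 uses at most $2Ns/m$. By the choice of $m$, this is the claimed cost.

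Some part $S$ has $\|v_S\|^2\ge G/(2m)$. The selected vector therefore has $(w,Aw)\ge G/(2m)-1$, and
$$|(v,w)|^2\ge G/(2m)-2\ge G/(4m).$$
Thus $\delta(w)\le4m/G^2\le\epsilon$. ∎

### B. The proof of Lemma 3

Put $\lambda=1+\Delta$ and $\rho=e^\kappa$, and define
$$L=\sum_{j=1}^\ell\frac{\rho^j}{j},\qquad m=\lceil2L\rceil .$$
Let $q(z)=1+\sum_{j=1}^\ell a_j(\rho z)^j$ be the degree-$\ell$ Taylor polynomial of $(1-\rho z)^{-1/m}$. Its coefficients satisfy
$$0<a_j=\frac1{mj}\prod_{i=1}^{j-1}\left(1+\frac1{mi}\right)\le\frac{e^{L/m}}{mj}\le\frac{\sqrt e}{mj}.$$
So $|q(z)-1|\le\sqrt e/2<1$ on the closed unit disk. The real polynomial
$$g(z)=(1-\rho z)\,q(z)^m=\sum_jg_jz^j$$
therefore has exactly one zero in that disk, namely $1/\rho$. It has degree $m\ell+1$, and $g(z)=1+O(z^{\ell+1})$.

Let $k$ be the least multiple of $d$ that is at least $\max\{m\ell+2,d^2\}$. Define
$$P(x)=\sum_jg_j\,T_{k-j}(x).$$

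**Roots.** We have $P(\cos\theta)=\operatorname{Re}F(\theta)$, where $F(\theta)=e^{ik\theta}g(e^{-i\theta})$. The function $F$ never vanishes, and its winding number is $k-1$ by the argument principle. Also $F(-\theta)=\overline{F(\theta)}$. Its argument thus starts at a multiple of $\pi$ and increases in total by $(k-1)\pi$ on $[0,\pi]$. Hence $P$ has at least $k-1$ distinct roots in $(-1,1)$.

The leading coefficient of $P$ is positive, and
$$2P(\lambda)=\rho^kg(1/\rho)+\rho^{-k}g(\rho)=\rho^{-k}(1-\rho^2)\,q(\rho)^m<0 .$$
So the remaining root is some $\lambda'>\lambda$.

**Moments.** The polynomial $P-T_k$ has degree at most $k-\ell-1$. By Newton's identities, the roots of $P$ and $T_k$ have the same power sums up to order $\ell$. By Gauss–Chebyshev quadrature, the average $t$-th power of the roots of $T_n$ equals the $t$-th moment of the arcsine law whenever $t<2n$. The root sets of $T_d$, $T_k$ and $P$ therefore have equal average powers up to order $\ell$.

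Multiply all three sets by $-\lambda/\lambda'$. Let $D_d,D_k,D_*$ be the Hermitian circulant matrices with these spectra, assigning $-\lambda$ to the uniform vector. Each diagonal entry of a circulant matrix is the average of its eigenvalues. All three properties follow.

**Size.** We use $\ell/j\le\ell-j+1$, $\rho^\ell\le2G$, and $(1-1/\rho)^2=2\Delta/\rho\ge\Delta/2$. They give
$$\ell L\le\rho^\ell\sum_{i=0}^{\ell-1}(i+1)\rho^{-i}\le4BG .$$
Moreover $G\ge1+\ell^2\Delta$, so $\ell^2\le BG$. Hence $k\le5\ell L+6\ell^2\le26BG$. ∎

### C. The proof of the lower bounds in Theorem 2

Since $\epsilon<1/2$, no output is correct for two orthogonal ground states. For the matrices $-(1+\Delta)e_ie_i^\dagger$ with $i$ uniform, $Q$ queries succeed with probability at most $(Q+1)/N$. This gives $\Omega(N)$, which proves both bounds if $s<16k$.

Assume $s\ge16k$, and put $s_0=k\lfloor s/k\rfloor$. Form $J=\lfloor N/s_0\rfloor$ disjoint groups of $s_0$ indices, so that $s_0\ge s/2$ and $Js_0\ge N/2$. Let $E$ consist of the diagonal and all pairs within a group. Our matrices vanish on the leftover indices.

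#### Bounded error

By averaging, it suffices to treat deterministic algorithms on the following distribution. Place $r=s_0/k$ copies of $D_k$ in each group, and permute the indices of each group uniformly at random. Call the result $H_0$. It has $M=Jr$ blocks. Obtain $H$ by replacing a uniformly chosen block with $D_*$.

Run the algorithm on $H_0$ for at most $Q$ queries. Say that a block is *hit* if two distinct indices in it are queried together. By Lemma 3, the run on $H$ is identical unless the replaced block is hit. The output of the run on $H_0$ is correct for at most one choice of replaced block. So, for any $t$, the success probability is at most
$$\Pr[\text{at least }t\text{ blocks are hit}]+t/M.\tag{4}$$

Fix a set $I$ of $t$ query times, and consider a modified run:

- At a time in $I$, check whether the query hits an unrevealed block. If it does, reveal that whole block and answer truthfully. If it does not, abort.
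- At any other time, answer diagonal queries and queries inside revealed blocks truthfully. Answer all other queries by zero.

Throughout this run, the unrevealed part of the permutation stays uniform. If the queried group has $u$ unrevealed blocks, a check passes with conditional probability at most $(k-1)/(uk-1)\le1/u$.

Multiply the indicator of not having aborted by the product of the values $u$ at the checks so far. The result is a supermartingale starting at one. Since $r(r-1)\cdots(r-j+1)\ge(r/e)^j$, the product after $t$ passed checks is at least $(r/e)^t$. All checks therefore pass with probability at most $(e/r)^t$.

If the first $t$ hits of new blocks in the real run occur at the times $I$, then all checks pass in the modified run. A union bound gives
$$\Pr[\text{at least }t\text{ blocks are hit}]\le\binom Qt\left(\frac er\right)^t\le\left(\frac{e^2Q}{rt}\right)^t .$$
Take $t=\lceil M/4\rceil$. If $Q\le rM/400$, then (4) is at most $0.1+0.5<2/3$. Hence
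$$Q_{2/3}\ge\frac{Ns}{1600k^2}.$$

#### Probability one

Consider all ways to partition the groups into copies of $D_d$ and a single copy of $D_*$. This family is finite, so some random seed of a probability-one algorithm is correct on all of it. We may assume that the algorithm is deterministic.

We use two facts about a graph with $n$ vertices, $f$ edges and maximum degree at most $D$.

- *Turán's theorem.* There is an independent set of size at least $n^2/(2f+n)$.
- *The Hajnal–Szemerédi theorem* [15]. If $d$ divides $n$ and $n/d>D$, the vertices can be partitioned into independent sets of size $d$.

Set
$$q_0=\lfloor s_0^2/(32k)\rfloor,\qquad D=\lfloor s_0/(8d)\rfloor\ge s_0/(16d).$$
In each group, an adversary keeps a set of *free* indices, initially all of them, and the graph of queried pairs of free indices. To *commit* an independent set of size $d$ is to place $D_d$ on it and delete it from this graph.

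Diagonal queries are answered according to Lemma 3, and queries outside $E$ by zero. An off-diagonal query within a group is handled as follows.

1. If the group has already received $q_0$ such queries, commit all its free indices.
2. Otherwise, if both indices are free and one has degree $D$, commit an independent set containing that index.
3. If both indices are now committed, answer truthfully. If not, answer zero, and add the edge when both are free.

Degrees never exceed $D$. Each use of rule 2 deletes at least $D$ edges, and at most $q_0$ edges are ever added. Since $d^2\le k$, rule 2 commits at most $dq_0/D\le s_0/2$ indices in a group.

Until rule 1 is used, at least $s_0/2\ge d(D+1)$ indices are therefore free. Rule 2 can be carried out greedily, and rule 1 by the Hajnal–Szemerédi theorem. Earlier answers remain true because committed sets are independent.

After at most $Jq_0$ queries, some group has not used rule 1. Since $s_0\ge16k$, Turán's theorem gives it an independent set of size at least
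$$\frac{s_0^2/4}{2q_0+s_0}\ge2k .$$
Choose two disjoint $k$-subsets of this set, and place $D_*$ on either one. The number of free indices left in the group is a multiple of $d$ and exceeds $s_0/4>dD$. So all remaining free indices, in every group, can be committed.

We obtain two valid matrices that agree with every answer and have orthogonal ground states. Hence
$$Q_1>Jq_0\ge\frac{Ns}{256k}.$$
Substituting $k\le26BG$ completes the proof. ∎

**Remark.** The bounds persist if the pattern must be the exact support of the filter. Replace $H$ by
$$H\otimes|-\rangle\langle-|+H'\otimes|+\rangle\langle+|,$$
where $H'$ is a known, generic Hermitian contraction supported on $E$. This doubles $N$ and $s$. It makes every pattern entry of the Hamiltonian and of its Chebyshev filter nonzero throughout our finite families. Each new query is simulated by one old query.

### D. The proof of Lemma 5

We use a theorem of Magee, Puder and van Handel [16]. Let $X_0$ be a closed orientable hyperbolic surface, and let $\zeta>0$. With probability tending to one as $n\to\infty$, a uniformly random degree-$n$ cover of $X_0$ has no new Laplace eigenvalues below $1/4-\zeta$.

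Take $X_0$ to be the Bolza surface, whose first nonzero eigenvalue exceeds $1/4$ [17]. Put $\omega=1/(2+\eta)$. For every $n\ge n_0(\eta)$, we obtain a connected degree-$n$ cover $X$ whose nonnegative Laplacian $\mathcal L$ has all nonzero eigenvalues at least $\omega^2$.

Set $h=\kappa'/\omega$ and
$$\mathcal W=\cos\big(h\sqrt{\mathcal L-\omega^2}\big).$$
This self-adjoint operator multiplies constants by $\cosh\kappa'$, and has norm at most one on their orthogonal complement. The function $\mathcal Wf$ is the solution at time $h$ of
$$\partial_t^2F+(\mathcal L-\omega^2)F=0,\qquad F(0)=f,\quad\partial_tF(0)=0 .$$
By finite propagation speed [18], it is supported within distance $h$ of the support of $f$.

Fix $a_0\le1$ below the injectivity radius of $X_0$, and put $a=a_0/\ell$. Take the Voronoi cells of a maximal $a$-separated subset of $X$. Each cell contains an embedded disk of radius $a/2$ and lies within a disk of radius $a$. The cell areas are thus $\Theta(\ell^{-2})$, and they differ by a factor of at most $4\cosh^2(a/4)\le5$. There are $M=\Theta(n\ell^2)$ cells, so a suitable $n$ gives $M\in[cM_0,M_0]$.

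Let $W$ be the compression of $\mathcal W$ to the normalized indicator functions of the cells. Their span contains the constants. This gives property 1, with $u_x^2$ equal to the area fraction of cell $x$.

If $W_{xy}\ne0$, the two cell centers are within distance $h+2a$. The cells of a graph ball of radius $t\le\ell$ therefore lie in a metric ball of radius $th+3$. Its area is at most $\pi e^{th+3}$. Dividing by the least cell area gives property 2. ∎

### E. The proof of Theorem 4

For part (a), we prove the claim with $4\eta$ in place of $\eta$, for $\eta\le1$. Put
$$\lambda=1+\Delta,\qquad g=\eta\Delta/3,\qquad\bar\kappa=(1+\eta)\kappa .$$
We construct $-H$, so that $\psi$ is the top eigenvector.

#### Step 1: attaching paths

Take $W$ from Lemma 5 with $\cosh\kappa'=\lambda(1+g)$ and $M_0=N/(7\ell^2)$. The hypothesis $\Gamma\le N$ permits this. To every vertex, attach a path of $r$ new vertices, where $0\le r\le\ell$. The attaching edge has weight $g$, and the other path edges have weight $1/2$.

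By Weyl's inequality, all eigenvalues but the largest lie in $[-1-g,1+g]$. The largest satisfies
$$\lambda(1+g)\le\lambda_*\le1+(1+\eta)\Delta\le\cosh\bar\kappa .$$
The subspace $\mathbb C^{r+1}\otimes u$ is invariant and contains a vector of Rayleigh quotient $\lambda(1+g)$. So the top eigenvector is $\varphi\otimes u$, with $\varphi=(\varphi_0,\dots,\varphi_r)$ a positive unit vector. Write $f_r=\varphi_r$ for the amplitude at the end of a path of length $r$, so that $f_0=1$.

For $r\ge1$, the eigenvalue equation gives
$$\|(\varphi_1,\dots,\varphi_r)\|\le\frac{g\varphi_0}{\lambda_*-1}\le\varphi_0,\qquad f_r=\frac{2g\varphi_0}{U_r(\lambda_*)},$$
where $U_r(\cosh x)=\sum_{j=0}^re^{(r-2j)x}$. Consequently, for all $r$,
$$\frac{g\,e^{-r\bar\kappa}}{r+1}\le f_r\le e^{-r\kappa}.\tag{5}$$

Choose the largest $r\le\ell$ with $f_r^2\ge10^5\epsilon$, and put $V=e^{(2+\eta)\bar\kappa(\ell-r)}$. If $r=\ell$, then $V=1$. If $r<\ell$, applying (5) to $r+1$ gives $e^{-2r\bar\kappa}\le C\epsilon\ell^2/g^2$. Since $e^{\ell\kappa}\le2G$, in both cases
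$$V\le C_\eta\,\ell^2\Delta^{-2}\big(1+\epsilon G^{2+4\eta}\big).\tag{6}$$
By enlarging the constant in $\Gamma$, we may assume that $\Gamma$ exceeds any required constant multiple of $\ell^6V$. In particular, $\Gamma\le N$ implies $5V\le M$.

Multiply the matrix by $\lambda/\lambda_*$, and call the result $W'$. Its top eigenvalue is $\lambda$, and the others lie in $[-1,1]$.

#### Step 2: equalizing the diagonal

Choose a set $X'$ of vertices of $W$ with $1/4\le\|u_{X'}\|^2\le1/2$. Then $|X'|\ge M/20$.

For $x\in X'$, let $y$ be the end of its path, with $y=x$ if $r=0$. Put $a_t=T_t(W')_{yy}$ for $1\le t\le\ell$. By (5), $f_r^2G\le f_r^2G^2\le V$, so
$$|a_t|\le1+f_r^2u_x^2G\le1+5V/M\le2 .$$
The function
$$1-\frac2{4\ell+1}\sum_{t=1}^\ell a_tT_t$$
is therefore a positive probability density with respect to the arcsine law on $[-1,1]$. Its $t$-th Chebyshev moment is $-a_t/(4\ell+1)$. By Gauss quadrature, its $\ell\times\ell$ Jacobi matrix has spectrum in $[-1,1]$ and reproduces these moments at its first coordinate.

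Add $4\ell+1$ copies of this Jacobi matrix as direct summands. Then apply a Fourier transform to the $4\ell+2$ coordinates consisting of $y$ and the first coordinates of the copies, sending $y$ to the uniform vector. These coordinates belonged to different summands. Each new coordinate thus has the average of their Chebyshev moments, which is zero for $1\le t\le\ell$.

Do this for every $x\in X'$. The dimension is at most $7M\ell^2\le N$, and we pad with zeros. Call the result $-H$. Let $Y$ be the set of transformed coordinates, and let $m=|Y|\ge cN/\ell$. The construction has three properties.

(i) For $t\le\ell$, the entry $(H^t)_{yy}$ is the same for all $y\in Y$.

(ii) For every index $j$, at most $b=C\ell^3V$ indices $y\in Y$ have $(H^t)_{yj}\ne0$ for some $t\le\ell$.

(iii) For $y\in Y$ we have $\psi_y>0$ and $\psi_y^2\ge f_r^2/(100m)\ge10^3\epsilon/m$. Also $\|\psi_Y\|^2\le1/2$.

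For (ii), a walk from the end of a path needs $r$ steps to reach $W$. Lemma 5 bounds the remaining ball of radius $\ell-r$ by $C\ell^2V$. The Fourier transforms multiply this count by at most $4\ell+2$.

#### Step 3: hiding the signs

Let $w=(\pi,z)$ consist of a uniform permutation of $Y$ and uniform signs on $Y$, extended trivially to the other indices. The input is
$$H^w_{ij}=z_iz_jH_{\pi(i)\pi(j)},\qquad\text{with ground state }\psi^w_i=z_i\psi_{\pi(i)}.$$
Let $x_0$ be the normalized restriction of $\psi$ to the complement of $Y$. It does not depend on $w$, and it has fidelity at least $1/2$ to every $\psi^w$. We give it to the algorithm.

Let $x$ be a correct output, with its phase chosen so that $(x_0,x)\ge0$. For some $\theta$ we have $\|x-e^{i\theta}\psi^w\|\le\sqrt{2\epsilon}$. Taking the inner product with $x_0$ gives $|e^{i\theta}-1|\le4\sqrt\epsilon$, and hence $\|x-\psi^w\|^2\le36\epsilon$.

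By (iii), the sign of $\operatorname{Re}x_i$ equals $z_i$ for at least nine tenths of the indices in $Y$. The algorithm therefore guesses $z_i$, for uniform $w$ and $i\in Y$, with probability at least $0.6$.

Choose distinct $i,i'\in Y$ uniformly. Obtain $w'$ from $w$ by exchanging $\pi(i)$ with $\pi(i')$ and flipping both $z_i$ and $z_{i'}$. The pair $(w,w')$ is exchangeable. By the guessing bound, the output distributions on $w$ and $w'$ have average total variation distance at least $0.2$.

Call a query *touched* if it involves $i$ or $i'$. Call it *live* for an input if it is off-diagonal and its answer is nonzero. By (i), the answers on $w$ and $w'$ can differ only if the query is touched and is live for one of them. For fixed $w$ and a fixed query, (ii) gives
$$\Pr[\text{touched, and live for }w']\le P_1:=\frac{2b+1}{\binom m2},\qquad \Pr[\text{touched}]\le P_2:=\frac{2m}{\binom m2}.$$

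**Classical queries.** Run the algorithm on $w$ and $w'$ with the same seed. By exchangeability, the runs first differ at any given query with probability at most $2P_1$. Thus $2QP_1\ge0.2$, and
$$Q\ge\frac{cm^2}{b}\ge\frac{cN^2}{\ell^5V}.$$

**Queries in superposition.** Purify the algorithm, and let $\phi_w$ be its state before a query. Let $\beta_{w,q}$ be the norm of the component of $\phi_w$ with query label $q$. One query changes $\mathbb E\langle\phi_w|\phi_{w'}\rangle$ by at most
$$2\,\mathbb E\sum_{q:\ \text{answers differ}}\beta_{w,q}\beta_{w',q}\ \le\ 4\,\mathbb E\sum_{q\text{ touched, live for }w'}\beta_{w,q}\beta_{w',q}\ \le\ 4\sqrt{P_1P_2}.$$
The first inequality uses exchangeability. The second uses Cauchy–Schwarz, the identity $\sum_q\beta_{w,q}^2=1$, and the independence of $\{i,i'\}$ from each of $w$ and $w'$.

The average overlap starts at one. It ends with modulus at most $\sqrt{1-0.2^2}$, by the bound on total variation distance and concavity. Hence
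$$Q\ge\frac{cm^{3/2}}{\sqrt b}\ge\frac{cN^{3/2}}{\sqrt{\ell^6V}}.$$
Together with (6), these two bounds prove (a).

#### The upper bound

For part (b), we use two published results.

- Suppose a Hermitian $n\times n$ contraction has a constant gap between its top eigenvalue and the absolute values of the others. Its top eigenvector can be found to any constant accuracy, with probability $0.99$, using $n^{3/2+o(1)}$ element queries in superposition [2].
- Given a quantum circuit that samples a real random variable with unknown standard deviation $\sigma$, $O(n)$ uses of the circuit and its inverse estimate the mean within $\sigma/n$ with probability $2/3$ [19].

We modify Algorithm 1, aborting if $|S|>100pN$. Now $\|v\|^2=G$, so (3) gives $600\le\|v_S\|^2\le1800$. The first result applies to $A_S/1801$. With $(N/G)^{3/2+o(1)}$ queries, it gives a unit vector $w$ on $S$ satisfying $|(v,w)|^2\ge\|v_S\|^2/2$.

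Replace each computation of $A\widehat w$ by an estimate of $Aw$, row by row. The entry $(Aw)_i$ is the mean of $A_{ij}/\overline{w_j}$ when $j$ is drawn with probability $|w_j|^2$. The second moments of these variables sum to at most
$$\sum_{j\in S}\|Ae_j\|^2\le G\|v_S\|^2+|S| .$$
Apply the second result to real and imaginary parts, taking medians of $O(\log N)$ runs. With probability $0.99$, the estimate equals $(v,w)v+e$, where
$$\|e\|\le1+\frac{\sqrt{G\|v_S\|^2+|S|}}{n}.$$
Its infidelity is then at most
$$\frac{\|e\|^2}{G|(v,w)|^2}\le\frac4{G\|v_S\|^2}+\frac4{n^2}\left(1+\frac{|S|}{G\|v_S\|^2}\right).$$

Both in step 2 and in step 3, where $S=[N]$, we have $|S|/(G\|v_S\|^2)\le200N/G^2$. Take $n=\lceil100\sqrt N/(G\sqrt\epsilon)\rceil$. Since $10^6/\epsilon\le G^2\le N$, the infidelity is at most $1/2$ after step 2 and at most $\epsilon$ after step 3.

The total failure probability is at most $0.05$. The number of queries is
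$$O(Nn\log N)+(N/G)^{3/2+o(1)}=\frac{N^{3/2+o(1)}}{G\sqrt\epsilon}.\qquad∎$$
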